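# The Price of Guaranteed Feasibility in Differentially Private Release of Stochastic and Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitive linear constraints can be released privately, with no risk that a solution violates them, by tightening every coefficient. We determine how much tightening is necessary for one family of stochastic constraints and one family of nonlinear constraints. Throughout, one release must serve every objective, $\epsilon\le1$ is fixed, and $\delta$ tends to zero, though not too quickly.

First, we find the optimal tightening, up to constants, for a conditional value-at-risk constraint on a diversified allocation. It can be polynomially smaller than coefficient-wise tightening. For small $\delta$, no mechanism with a low-degree sum-of-squares certificate of tightening attains this gain.

Next, we construct problems with one sensitive ball constraint on which the guarantee itself is costly. Assuming subexponentially secure one-way functions, we determine the optimal tightening at every vanishing failure probability for polynomial-time mechanisms whose output length is polynomial in the number of sensitive coefficients. Lowering the failure probability from inverse polynomial to zero costs these mechanisms a polynomial factor, which an exponential-time mechanism avoids.

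## I. Introduction

Portfolio selection, power dispatch, and safe planning all involve constraints that are confidential and must not be violated. Benvenuti, Bialy, Dennis, and Hale [1] met both requirements for linear constraints $Ax\le b$. Their mechanism adds bounded, non-negative noise to each sensitive entry of $A$. The resulting matrix can be published once and used with any objective, and every solution is feasible with probability one.

With $n$ variables and adjacency parameter $k$, each coefficient is tightened by about $(k/\epsilon)\log(n/\delta)$. The work in [1] gives no lower bound, and it leaves nonlinear and stochastic constraints for future work.

Constraints that average many coefficients suggest that much less tightening should suffice, because centered noise nearly cancels in an average. However, it cancels only with high probability. A mechanism that guarantees feasibility must exclude every unlucky draw. For linear constraints these draws can be recognized by linear programming. We show that, beyond linear constraints, excluding them can be intractable.

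Let $\sigma=k/\epsilon$, and let $r=\lfloor n^\gamma\rfloor$ be the number of coefficients in a row over which a decision is spread. Define
$$\Lambda=\min\{\log(1/\delta),\log(n/r)\},\qquad \Psi(u)=\min\{\Lambda,\;u+\sqrt u\}.$$
We measure tightening by the *margin*, which is the reduction of $b$ whose optimal value the private solution matches. For releases that do not depend on the objective, and in the parameter range of Assumption 1, our contributions are:

- For a constraint on the worst $q\le r$ of $n$ scenarios, with $\gamma<1/2$, we prove that the optimal margin with guaranteed feasibility is $\Theta(\sigma\Psi(\log n/q))$ (Theorem 1).
- For the same problems and $\delta=o(n^{-2})$, we prove that sum-of-squares certificates of degree $o(\log n/\log\log n)$ force a margin of at least $\sigma/100$ (Theorem 2).
- We construct problems with one sensitive ball constraint on which an exponential-time mechanism guarantees feasibility with margin $O(\sigma\log(1/\delta)/r)$ (Theorem 3).
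- On those problems, assuming subexponentially secure one-way functions, we prove that polynomial-time mechanisms releasing $n^{O(1)}$ bits have optimal margin $\Theta(\sigma\Psi(\log(1/\zeta)/r))$ at failure probability $\zeta\to0$. At $\zeta=0$ it is $(1+o(1))\sigma\Lambda$ (Theorems 3 and 4).

### A. Related Work

The closest lower bound is that of Muñoz Medina et al. [2]. It concerns a private $b$ and a public diagonal $A$, and it does not involve computation. The mechanism of [1] was extended in [3] to privatize $A$, $b$, and the cost together. The solvers in [4], [5] may violate constraints, [6] obtains feasibility with a prescribed probability, and [7] studies conditional value-at-risk as a private learning objective.

Dagan and Kur [8] showed that an explicit list of queries can be answered with optimal error with probability one. Cryptographic lower bounds for private data release [9], [10] apply even when failures are allowed. To our knowledge, Theorems 3 and 4 give the first computational separation between guaranteed and high-probability feasibility in private optimization.

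We use several earlier ideas. The union bound over submatrices follows Gupta, Roth, and Ullman [11]. The case $q=1$ of Theorem 1 is close to lower bounds for private selection [12]. Lemma 1 adapts the observation that a random input remains unpredictable, bit by bit, after a private release [13]. The second-moment calculation for Theorem 1 is of the kind used in submatrix detection [14]. Finally, Ilango, Li, and Williams [15] used subexponential security against algorithms that never err, for the range avoidance problem.

### B. Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbf 1$ for the all-ones vector. Logarithms are natural. A $q\times r$ *block* is a set $B=S\times T$ of matrix positions with $|S|=q$ and $|T|=r$, and $\operatorname{avg}_B A$ is the mean of $A$ over $B$. The vector $x_T$ equals $1/r$ on $T$ and $0$ elsewhere. We set $\Psi(\infty)=\Lambda$.

## II. Background and Problem Formulation

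### A. Differential Privacy

The sensitive data is a matrix in $\mathscr A=[-\bar a,\bar a]^{m\times n}$, where $\bar a$ is public. We use the adjacency relation of [1].

**Definition 1 (Differential Privacy).** Two matrices are adjacent if they differ in at most one entry, and by at most $k$. A mechanism $\mathscr M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathscr M(A)\in O]\le e^\epsilon\,\mathbb P[\mathscr M(A')\in O]+\delta$ for all adjacent $A,A'\in\mathscr A$ and all events $O$.

**Assumption 1.** The rationals $k>0$, $\epsilon\in(0,1]$, and $\gamma\in(0,1)$ are fixed. As $n\to\infty$, we have $\delta\to0$, $\delta\ge e^{-r/2}$, and $\sigma\log n\le\bar a\le n^{O(1)}$.

All results are for sufficiently large $n$. The constants in our margin bounds depend only on $\gamma$.

Let $s=\sigma\log(1+(e^\epsilon-1)/\delta)$. *Truncated Laplace noise* has density proportional to $e^{-|z|/\sigma}$ on $[-s,s]$. Adding it to a scalar of sensitivity $k$ is $(\epsilon,\delta/2)$-differentially private [16]. The same holds for adding it independently to all entries of $A$, since adjacent matrices differ in one entry.

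### B. Feasibility and Margin

Each problem below maximizes a linear objective $g$ over a public polytope, subject to a constraint that depends on $A$ and on a right-hand side $b\ge0$.

**Definition 2 (Scheme).** A *scheme* consists of an $(\epsilon,\delta)$-differentially private mechanism, which releases $y=\mathscr M(A)$, and a randomized solver, which maps $(y,b,g)$ to a point of the public polytope.

1. It has *failure probability* $\zeta$ if, for all $A$, $b\ge0$, and $g$, the point is infeasible with probability at most $\zeta$. It is *guaranteed* if $\zeta=0$.
2. It has *margin* $\alpha$ if, for all $A$, $b\ge\alpha\mathbf 1$, and $g$, with probability at least $1/2$ the point's value is at least the optimal value for the right-hand side $b-\alpha\mathbf 1$.

The release need not be a matrix, and the solver's running time is never restricted. Our lower bounds do not cover a curator who sees $g$ before releasing anything.

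### C. Problem Statements

**Problem 1.** Find the smallest margin of a guaranteed scheme for a conditional value-at-risk constraint.

**Problem 2.** Determine whether this margin is attainable with a low-degree certificate of feasibility.

**Problem 3.** Determine how the margin of an efficient scheme depends on its failure probability when the constraint is nonlinear.

## III. Private Stochastic Constraints

This section solves Problems 1 and 2. Let $m=n$, and regard the rows of $A$ as equally likely scenarios. Let $\mathrm{CVaR}_q(v)$ be the mean of the $q$ largest entries of $v$. We consider
$$\text{maximize } g(x)\quad\text{s.t.}\quad \mathrm{CVaR}_q(Ax-b)\le0,\quad x\in X,\tag{S}$$
where
$$X=\{x\ge0:\ \mathbf 1^\top x\le1,\ \ rx_j\le\mathbf 1^\top x\text{ for all }j\}.$$
In words, no variable receives more than a $1/r$ share of the total. The set $X$ is the convex hull of $0$ and the points $x_T$.

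The constraint in (S) is the standard convex surrogate for a chance constraint, and it is linear in auxiliary variables [17]. For $q=1$ it is the constraint $Ax\le b$ of [1].

### A. Implementing Differential Privacy

The following mechanism tests its noise before using it.

> **Algorithm 1: Tested Tightening**
>
> **Inputs:** $A$, $q$, and a shift $w\le s$.
>
> 1. Draw a matrix $Z$ of independent truncated Laplace variables.
> 2. If $|\operatorname{avg}_B Z|\le w$ for every $q\times r$ block $B$, release $\tilde A=A+Z+w\mathbf 1\mathbf 1^\top$. Otherwise release $\tilde A=\bar a\mathbf 1\mathbf 1^\top$.
> 3. Given $b$ and $g$, solve the problem with $\tilde A$ in place of $A$.

With $w=s$ the test always passes, and the algorithm is coefficient-wise tightening. In general the test takes time $n^{q+O(1)}$, by enumerating sets of rows and sorting column sums.

### B. Characterizing the Optimal Margin

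All of our lower bounds use the following inputs. Under $\mathcal D(t,\pi)$, the entries of $A$ are independent. Each is *high*, with value $(1-\pi)t$, with probability $\pi$, and otherwise *low*, with value $-\pi t$. The entries have mean zero. None of them is zero, so publishing the zero pattern, as in [1], does not help.

Order the positions $\nu$ of the matrix, let $y=\mathscr M(A)$, and define
$$\pi_\nu=\mathbb P[A_\nu\text{ is high}\mid y,A_{<\nu}].$$
The pair $(A,y)$ can then be generated in reverse. Draw $y$, draw independent uniform variables $U_\nu\in[0,1]$ independently of $y$, and successively set
$$A_\nu\text{ high}\iff U_\nu\le\pi_\nu.\tag{1}$$
Given $p\in(0,1)$, let $H=\{\nu:U_\nu\le p\}$, and call $\nu$ *exposed* if $\pi_\nu<p$. The set $H$ is independent of the release, yet every unexposed position in $H$ is high.

**Lemma 1 (Few Exposed Positions).** Let $0<t\le\bar a$ and $K=e^{1+t/\sigma}$, and suppose that $\frac p{1-p}\le\frac{\pi}{2K(1-\pi)}$. For every $(\epsilon,\delta)$-differentially private mechanism, each position is exposed with probability at most $\eta=2K\delta/\epsilon$. In particular, one may take $p=\pi e^{-t/\sigma}/12$.

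*Proof.* See Appendix A.

**Theorem 1 (Solution to Problem 1).** *Let Assumption 1 hold with $\gamma<1/2$, and let $1\le q\le r$. The smallest margin of a guaranteed scheme for (S) is*
$$\Theta\big(\sigma\,\Psi(\log n/q)\big),$$
*and Algorithm 1 attains this order.*

*Proof.* See Appendix B.

Suppose that $\delta=n^{-\Theta(1)}$. The mechanism of [1] has margin $O(\sigma\log n)$ for every $q$. Theorem 1 shows that this is optimal for linear constraints. At $q=r$ it can be improved by a factor of order $\sqrt{r\log n}$, and by no more.

At $q=r$, however, the test enumerates $\binom nr$ sets. It is natural to replace it by a semidefinite relaxation. Call a scheme *degree-$D$ certified* if:

- it releases a matrix $\tilde A$, and its solver returns a point feasible for $\tilde A$;
- almost surely, $\mu^\top(\tilde A-A)x\ge0$ has a degree-$D$ sum-of-squares proof from the constraints $x\in X$, $0\le\mu\le\mathbf 1/q$, and $\mathbf 1^\top\mu=1$.

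Such a proof writes the polynomial as a sum of terms of degree at most $D$. Each term is a multiple of $\mathbf 1^\top\mu-1$, or a square times a product of the inequality constraints. The proof implies feasibility for every $b$. The mechanism of [1] is degree-2 certified.

**Theorem 2 (Solution to Problem 2).** *Under the conditions of Theorem 1, let $\delta=o(n^{-2})$ and $2\le D=o(\log n/\log\log n)$. Every degree-$D$ certified scheme for (S) has margin at least $\sigma/100$, regardless of its running time.*

*Proof.* See Appendix C.

## IV. Private Nonlinear Constraints

This section solves Problem 3. No restriction is placed on how feasibility is certified.

A 3-CNF formula $\psi$ on $N\ge n$ variables is *admissible* if it is satisfiable and there is an $r$-set $T$ such that every satisfying assignment begins with the $n$-bit indicator of $T$. Let $P_\psi\subseteq[0,1]^N$ be the polytope in which the literals of each clause sum to at least one.

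The formula is public, and the sensitive data is one row $a\in[-\bar a,\bar a]^n$. With $R=\bar a+\sigma n$ and $M=5nR^2/k$, we consider
$$\text{maximize } g(z)\quad\text{s.t.}\quad \frac1r\sum_{j=1}^n a_jz_j+M\sum_{i=1}^N(z_i^2-z_i)\le b,\quad z\in P_\psi.\tag{N}$$
The sensitive constraint is a Euclidean ball. The point $\mathbf 1/2$ is strictly feasible for every $a$ and $b\ge0$, so the analogues of Assumptions 1–3 of [1] hold.

A scheme for (N) receives $\psi$ and must satisfy Definition 2 for every admissible $\psi$. It is *efficient* if its mechanism runs in polynomial time and releases at most $n^C$ bits for some constant $C$. This includes every polynomial-time input perturbation reported to $n^{O(1)}$ bits of precision.

**Theorem 3 (Upper Bounds for Problem 3).** *Under Assumption 1, problem (N) has:*

1. *a guaranteed, exponential-time scheme with margin $O(\sigma\log(1/\delta)/r)$;*
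2. *a guaranteed, efficient scheme with margin $(1+o(1))\sigma\Lambda$;*
3. *for each $\zeta=\zeta_n\to0$, an efficient scheme with failure probability $\zeta$ and margin $O(\sigma\Psi(\log(1/\zeta)/r))$.*

*Proof.* See Appendix D.

The matching lower bounds use the following assumption. It follows from one-way functions that are secure against subexponential-size circuits [18].

**Assumption 2.** There are $c_0>0$ and a polynomial-time map $\mathsf G:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ such that, for large $\lambda$, no circuit of size $2^{\lambda^{c_0}}$ distinguishes its output on a random seed from a uniform string with advantage above $2^{-\lambda^{c_0}}$.

**Theorem 4 (Solution to Problem 3).** *Let Assumptions 1 and 2 hold.*

1. *Every guaranteed, efficient scheme for (N) has margin at least $(1-o(1))\sigma\Lambda$.*
2. *Every efficient scheme for (N) with failure probability $\zeta\to0$ has margin $\Omega(\sigma\Psi(\log(1/\zeta)/r))$.*

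*Both bounds hold on formulas of size polynomial in $n$.*

*Proof.* See Appendix E.

For $\delta=n^{-\Theta(1)}$, the two theorems give the following margins.

| Mechanism | Failure probability | Optimal margin for (N) |
|---|---|---|
| Exponential time | $0$ | $O(\sigma\log n/r)$ |
| Efficient | $n^{-\Theta(1)}$ | $\Theta(\sigma\sqrt{\log n/r})$ |
| Efficient | $0$ | $\Theta(\sigma\log n)$ |

The mechanism of [1] attains the last row. Moreover, if $\delta\ge r/n$, then coefficient-wise tightening with shift $s$ is optimal among efficient guaranteed schemes up to a factor $1+o(1)$.

**Remark 1.** The scheme in the second row fails only on a rare event that does not depend on $g$. For linear constraints and a given $b$, such an event can be removed in polynomial time. Solving $m$ linear programs decides whether the released region lies inside the true one, and the mechanism can use the public upper bounds if it does not. This adds at most $(1+e^\epsilon)\zeta$ to $\delta$. Theorem 4 rules out a comparable conversion for a single ball constraint.

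## V. Application to Policy Synthesis

Problem (S) is a one-state constrained Markov decision process with $n$ actions and an idle action. Here $x_j$ is the probability of action $j$, and $A_{ij}$ is its hazard in scenario $i$. As in [1], the cost of privacy is the relative decrease in value.

Take $\gamma<1/2$, $q=r$, and $b=\beta\mathbf 1$ with $\beta=\sigma r^{-1/4}$. If $x$ is feasible for $b$, then $(1-\alpha/\beta)x$ is feasible for $b-\alpha\mathbf 1$. With probability $1-o(1)$, the cost of privacy of Algorithm 1 is therefore $O(r^{-1/4}\sqrt{\log n})$, which tends to zero.

In contrast, apply coefficient-wise tightening to $A=\beta\mathbf 1\mathbf 1^\top$ with $g(x)=\mathbf 1^\top x$. The optimal value is $1$. The released entries are independent and positive, and each exceeds $\sigma$ with probability at least $1/2$. With probability $1-o(1)$, every column therefore has mean at least $\sigma/3$. The private value is then at most $3r^{-1/4}$, so the cost of privacy tends to $100\%$.

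## VI. Conclusion

We determined how far coefficient-wise tightening can be improved for a stochastic and a nonlinear family of constraints. Both allow a polynomial improvement with guaranteed feasibility. Under the stated conditions, low-degree certificates cannot achieve it in the first family, and efficient schemes cannot achieve it in the second. We do not know whether the limit on release length can be removed from Theorem 4.

## Appendix

A *random $d$-transversal* is obtained by fixing $d$ disjoint groups of size $\lfloor n/d\rfloor$ in $[n]$ and choosing one element uniformly and independently from each.

### A. Proof of Lemma 1

Let $P_+$ and $P_-$ be the laws of $(y,A_{<\nu})$ given that $A_\nu$ is high and low, respectively. Let $O=\{\pi_\nu<p\}$. Then
$$\pi P_+(O)=\mathbb E[\pi_\nu1_O]\le\tfrac p{1-p}\,\mathbb E[(1-\pi_\nu)1_O]=\tfrac p{1-p}(1-\pi)P_-(O),$$
so $P_+(O)\le P_-(O)/(2K)$.

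Changing $A_\nu$ from low to high takes $j=\lceil t/k\rceil$ adjacent steps, and $e^{j\epsilon}\le K$. Iterating Definition 1 and averaging over the other entries gives
$$P_-(O)\le e^{j\epsilon}P_+(O)+\delta\,\frac{e^{j\epsilon}-1}{e^\epsilon-1}\le\frac{P_-(O)}2+\frac{K\delta}\epsilon.$$
Hence $P_+(O)\le P_-(O)\le\eta$. For $p=\pi e^{-t/\sigma}/12$, the hypothesis holds because $p/(1-p)\le2p\le\pi/(2K)$. ∎

### B. Proof of Theorem 1

**Upper bound.** Symmetric truncation decreases the moment generating function. Thus a truncated Laplace variable $\xi$ satisfies
$$\mathbb E\,e^{\theta\xi/\sigma}\le(1-\theta^2)^{-1},\qquad|\theta|<1.\tag{2}$$
The right side is at most $e^{2\theta^2}$ for $|\theta|\le1/2$. Chernoff's bound with $\theta=\min\{\sqrt u,1/2\}$ shows that the mean $\bar\xi$ of $d$ independent copies satisfies
$$\mathbb P\big[\bar\xi>\sigma(3\sqrt u+4u)\big]\le e^{-du}.\tag{3}$$

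Take $u=3\log n/q$ and $w=\min\{s,\sigma(3\sqrt u+4u)\}$. There are at most $n^{2r}$ blocks, so the test fails with probability at most $2n^{-r}$.

Whenever the test fails with probability at most $2e^{-r}$, the output is within that total variation distance of the untested output. Algorithm 1 is then $(\epsilon,\,\delta/2+2(1+e^\epsilon)e^{-r})$-differentially private, which suffices by Assumption 1.

If the test passes, every block average of $\tilde A-A$ lies in $[0,2w]$. Since $X$ is the convex hull of $0$ and the points $x_T$,
$$0\le\mathrm{CVaR}_q(\tilde Ax-b)-\mathrm{CVaR}_q(Ax-b)\le2w\quad\text{for all }x\in X.$$
If the test fails, then $\tilde A\ge A$ entrywise. The scheme is therefore guaranteed, with margin $2w=O(\sigma\Psi(\log n/q))$.

**Lower bound.** We show that, for most blocks, the release leaves open the possibility that the block has a large average.

*Step 1: Parameters.* Let $c=1/2-\gamma$, and now let $u=c\log n/q$. Set
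$$(\rho,t)=\begin{cases}(1,\ \sigma\min\{\Lambda,u\}/2)&\text{if }u\ge8,\\(\sqrt u/9,\ \sigma)&\text{if }u<8.\end{cases}$$
Draw $A\sim\mathcal D(t,1/2)$, whose entries are $\pm h$ with $h=t/2$. Then $\rho h=\Omega(\sigma\Psi(\log n/q))$. Lemma 1 applies with $p=e^{-t/\sigma}/24$ and $\eta=o(1)$.

Define $\chi=\log(1+\rho^2(1-p)/p)$. In the first case $\chi=\log24+t/\sigma$, and in the second $\chi\le24e\rho^2$. In both cases $q\chi\le c\log n$ and $\chi=O(\rho^2\log n)$.

*Step 2: Planting a block.* Let $B=S\times T$, where $S$ and $T$ are independent random $q$- and $r$-transversals, independent of $(y,U)$. For each $\nu\in B$, independently with probability $\rho$, replace $U_\nu$ by $pU_\nu$. Call the result $U^B$, and let $A^B$ be the matrix that rule (1) produces from $(y,U^B)$.

Almost surely, each step of (1) selects a value of positive conditional probability. Therefore
$$\operatorname{avg}_BA^B\le W_y(B):=\max\{\operatorname{avg}_BA':\ \mathbb P[A=A'\mid y]>0\}.\tag{4}$$

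*Step 3: The planting is nearly invisible.* Fix a position $\nu$ and condition on $\nu\in B$. Each coordinate of $U^B$ in $B$ has density $1-\rho+(\rho/p)1_{[0,p]}$, whose square integrates to $e^\chi$. The chi-square divergence of $U^B_{<\nu}$ from the uniform law is thus at most
$$\mathbb E\,e^{\chi(|B\cap B'|-1)}-1,$$
where $B'$ is an independent copy of $B$, also conditioned to contain $\nu$.

We have $|B\cap B'|=(1+I)(1+J)$, where $I\le q-1$ and $J$ are independent binomial variables with means at most $2r^2/n\le2n^{-2c}$. Put $\kappa=2n^{-c}$. For $0\le\theta\le c\log n$,
$$\max\{\mathbb Ee^{\theta I},\mathbb Ee^{\theta J}\}\le\exp\big(2n^{-2c}(e^\theta-1)\big)\le e^{\kappa\theta}.$$
Apply this to $J$ with $\theta=\chi(1+I)$. Then apply it to $I$ with $\theta=2\chi$ if $q\ge2$, and note that $I=0$ if $q=1$. We obtain
$$\mathbb E\,e^{\chi(1+I)J+\chi I}\le e^{\kappa\chi}\,\mathbb Ee^{2\chi I}\le e^{3\kappa\chi}.$$
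The divergence is $o(\rho^2)$, so the total variation distance is $o(\rho)$, uniformly in $\nu$.

*Step 4: The planted average is large.* Given $y$, $U^B_{<\nu}$, and $\nu\in B$, the entry $A^B_\nu$ is high with probability at least $(1-\rho)\pi_\nu+\rho1[\pi_\nu\ge p]$. This expression is a $[0,1]$-valued function of $(y,U^B_{<\nu})$. By Step 3, replacing $U^B$ with $U$ changes its mean by $o(\rho)$. Hence
$$\mathbb E[A^B_\nu\mid y,\nu\in B]\ge(1-\rho)\,\mathbb E[A_\nu\mid y]+\rho h-2\rho h\,\mathbb P[\pi_\nu<p\mid y]-o(\rho h),$$
where the right side refers to the unplanted process.

Average this over the positions that can belong to $B$. There are at least $n^2/4$ of them, and they are equally likely to be in $B$. The mean of $A$ over them has expected absolute value at most $2h/n$.

By Markov's inequality, outside a set of releases of probability $o(1)$, the average of $\mathbb E[A_\nu\mid y]$ is at least $-hn^{-1/2}=-o(\rho h)$, and the average of $\mathbb P[\pi_\nu<p\mid y]$ is at most $\sqrt\eta$. For these releases, (4) gives
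$$\mathbb E_BW_y(B)\ge(1-o(1))\rho h.$$

It follows that $W_y(B)>\rho h/2$ with probability $1-o(1)$. If $u\ge8$, this is Markov's inequality applied to $h-W_y(B)\ge0$. If $u<8$, note that changing one row or column of $B$ changes $W_y(B)$ by at most $2h/q$ or $2h/r$, respectively. The Efron–Stein inequality then bounds the variance by $4h^2/q=o(\rho^2h^2)$.

*Step 5: Conclusion.* Suppose that a scheme has margin $\alpha\le\rho h/4$, and let $\beta=\rho h/2$. Give the solver the objective $g_T(x)=\sum_{j\in T}x_j$, whose unique maximizer on $X$ is $x_T$. Set $b_i=\beta$ for $i\in S$ and $b_i=\beta+2h$ otherwise. For every matrix $A'$ with entries $\pm h$,
$$\mathrm{CVaR}_q(A'x_T-b)=\operatorname{avg}_BA'-\beta.$$

The true input is independent of $B$, so $\operatorname{avg}_BA$ has mean zero and variance $h^2/(qr)=o(\rho^2h^2)$. Thus $x_T$ is feasible for $b-\alpha\mathbf 1$ with probability $1-o(1)$, and the solver returns it with probability at least $1/2-o(1)$.

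With positive probability, then, the solver returns $x_T$ while $W_y(B)>\beta$. Its output is conditionally independent of $A$ given $(y,B)$. By the definition of $W_y$, the output is infeasible with positive probability, so the scheme is not guaranteed. ∎

### C. Proof of Theorem 2

We use the following theorem of Pang [19], which strengthens [20]. Fix $c>0$. With probability $1-o(1)$ over $G\sim G(n',1/2)$, the system
$$z_i^2=z_i,\qquad z_iz_j=0\ \text{ for non-edges }ij,\qquad\textstyle\sum_iz_i=r,\tag{5}$$
with $r\le(n')^{1/2-c}$, has a pseudoexpectation of degree $\Omega_c(\log n'/\log\log n')$. This is a linear functional $\tilde{\mathbb E}$ on polynomials up to that degree that maps $1$ to $1$, is non-negative on squares, and vanishes on multiples of the equations.

Draw $A\sim\mathcal D(\sigma/2,23/24)$. Its entries are $h=\sigma/48$ and $-23h$. Lemma 1 applies with $p=2^{-1/2}$, because $p/(1-p)<2.42<23/(2e^{3/2})$. Since $\delta=o(n^{-2})$, no position is exposed with probability $1-o(1)$.

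Suppose that the margin is at most $h/2$, and take $b=\beta\mathbf 1$ with $\beta=3h/4$.

*Many released columns have a small mean.* Fix $\lfloor n/r\rfloor$ disjoint $r$-sets of columns. For each such $T$, Hoeffding's inequality gives $Ax_T\le(h/4)\mathbf 1$ with probability $1-o(1)$. On objective $g_T$, the solver therefore returns $x_T$ with probability at least $1/3$. In that event $x_T$ is feasible for $\tilde A$, which implies $\operatorname{avg}_{[n]\times T}\tilde A\le\beta$.

With probability at least $1/5$, this inequality holds for at least a sixth of the sets. Their union $V$ then satisfies
$$|V|\ge n/7,\qquad\operatorname{avg}_{[n]\times V}\tilde A\le\beta.\tag{6}$$
Fix a release $\tilde A$ satisfying (6) for which, conditionally, an exposed position exists with probability $o(1)$ and a certificate exists almost surely.

*The certificate forces a larger mean.* Let $\iota:V\to[n]$ be an independent, uniformly random injection. Join distinct $i,j\in V$ if both $(\iota(i),j)$ and $(\iota(j),i)$ lie in $H$. The resulting graph $G$ has law $G(|V|,1/2)$ and is independent of $\iota$.

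Condition on the existence of a degree-$2D$ pseudoexpectation for (5). Select one by applying a fixed rule to a random relabeling of $G$, and put $Y_{ij}=\tilde{\mathbb E}[z_iz_j]/r^2$. The matrix $Y$ is non-negative, sums to $1$, has trace $1/r$, and vanishes on non-edges. It is independent of $\iota$, and its expected column sums are equal by symmetry. Hence (6) gives
$$\mathbb E\sum_{i,j}Y_{ij}\tilde A_{\iota(i),j}\le\beta.\tag{7}$$

In the certificate, substitute $x_j=z_j/r$ and $\mu_{\iota(i)}=z_i/r$, with all other variables zero. Modulo (5), the equality constraint holds, and each inequality constraint becomes a non-negative combination of $1$, $z_i^2$, and $(1-z_i)^2$. This uses $q\le r$. Applying $\tilde{\mathbb E}$ yields
$$\sum_{i,j}Y_{ij}\tilde A_{\iota(i),j}\ge\sum_{i,j}Y_{ij}A_{\iota(i),j}.$$

The right side is always at least $-23h$. If no position is exposed, then all positions in $H$ are high, and the right side is at least $h-24h/r$. Its expectation is therefore at least $(1-o(1))h$, which contradicts (7). Thus the margin exceeds $h/2=\sigma/96$. ∎

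### D. Proof of Theorem 3

Let $T$ be the set determined by $\psi$. Suppose that a released row $\tilde a$ satisfies $\|\tilde a\|_\infty\le R$. We claim that:

- if $(\tilde a-a)^\top x_T\ge k/r$, every point feasible for $(\tilde a,b)$ is feasible for $(a,b)$;
- if $(\tilde a-a)^\top x_T\le\alpha-k/r$, every point feasible for $(a,b-\alpha)$ is feasible for $(\tilde a,b)$.

For $z\in P_\psi$, write $x=(z_1,\dots,z_n)/r$ and $F(z)=\sum_iz_i(1-z_i)$. If $MF(z)\ge nR$, then $z$ is feasible for both $(a,b)$ and $(\tilde a,b)$.

Otherwise $F(z)<k/(5R)<2/9$, so every coordinate of $z$ is at distance less than $1/3$ from an integer. The rounded point $\hat z$ satisfies $\psi$, because the literals of a violated clause would sum to less than one at $z$. Also $\|z-\hat z\|_1\le2F(z)$. Therefore
$$|(\tilde a-a)^\top(x-x_T)|\le4RF(z)/r\le k/r,$$
which proves both claims. All releases below satisfy $\|\tilde a\|_\infty\le R$, and each solver uses $\tilde a$ in place of $a$.

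*Part 1.* Find $T$ by exhaustive search. The quantity $ra^\top x_T$ has sensitivity $k$. Draw one truncated Laplace variable $\xi$ and release
$$\tilde a=\big(a^\top x_T+(\xi+s+k)/r\big)\mathbf 1.$$
This scheme is guaranteed and has margin $2(s+k)/r$.

*Part 2.* Run Algorithm 1 with $m=q=1$ and
$$w=\min\{s,\ \sigma(\log(n/r)+2\log\log n)\}=(1+o(1))\sigma\Lambda,$$
and add $k/r$ to every entry. The test requires only sorting, and it always passes if $w=s$. Otherwise, (2) with $\theta=1-1/\log n$ bounds its failure probability by
$$2\big((en/r)(\log n)\,e^{-\theta w/\sigma}\big)^r\le2e^{-r}.$$
The scheme is thus private, as in Appendix B, and guaranteed. By Chebyshev's inequality, $Z^\top x_T\le3\sigma/\sqrt r$ with probability at least $7/9$. The margin is at most $w+3\sigma/\sqrt r+2k/r$.

*Part 3.* Let $u=\log(1/\zeta)/r$ and $w=\sigma(3\sqrt u+4u)$. If $w\ge\sigma\Lambda$, use Part 2. Otherwise release $a+Z+(w+k/r)\mathbf 1$ without a test. By (3), $Z^\top x_T<-w$ has probability at most $\zeta$. The margin is at most $w+3\sigma/\sqrt r+2k/r=O(w)$.

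*Finite precision.* In Parts 2 and 3, round the input, noise, and shift upward to multiples of $k/n$. Rounding the input preserves adjacency, and rounding the noise is then post-processing. The margin grows by $O(k/n)$, and the release has $O(n\log n)$ bits. The rounded noise can be sampled in polynomial time, within its support, to total variation error $2^{-n}$. The slack in the bounds above absorbs this error. ∎

### E. Proof of Theorem 4

We first show that a private release leaves a large value of $a^\top x_T$ possible for most sets $T$. We then hide $T$ in the formula, so that an efficient mechanism cannot treat it differently from a random set.

Fix a rational $\pi\in(0,1/4]$. Let $0<t\le(1-\pi)\sigma\Lambda$ and $\rho\in(0,1]$, with $\rho^2r\to\infty$. A negligible rounding lets us take $t$ to be a rational of polynomial length. Define
$$p=\frac{\pi e^{-t/\sigma}}{12},\qquad\beta=(1-2\pi)\rho t,\qquad\zeta_0=\Big(1+\frac{2\rho^2}p\Big)^{-2r}.$$
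Then $\zeta_0\to0$, $\zeta_0\ge2^{-n}$, and $pn/r\to\infty$. Lemma 1 holds with $\eta=o(1)$. We will prove:
$$\text{every efficient scheme with }\zeta\le\zeta_0/3\text{ has margin greater than }(1-3\pi)\rho t.\tag{8}$$

*Step 1: A random set.* Let $\mathscr M$ be any $(\epsilon,\delta)$-differentially private mechanism with finitely many outputs. Draw $a\sim\mathcal D(t,\pi)$ and $y=\mathscr M(a)$. For a fixed $r$-set $T$, define
$$\Pi(\mathscr M,T)=\sum_y\min\Big\{\mathbb P[y],\ \frac{\mathbb P[y,\ a^\top x_T>\beta]}{\zeta_0}\Big\}\in[0,1].$$
We claim that, for a random $r$-transversal $T$, uniformly over $\mathscr M$,
$$\mathbb E_T\,\Pi(\mathscr M,T)=1-o(1).\tag{9}$$

Generate $(y,U,a)$ by (1). Under a law $\mathbb P_0$, let $T$ be an independent random transversal. Under a law $\mathbb P_1$, choose $T$ as follows.

Let $n_0=\lfloor n/r\rfloor$, and let $H_i$ be the part of $H$ in group $i$. Mark each group independently with probability $\rho$. In a marked group with $|H_i|\ge pn_0/2$, choose a uniform element of $H_i$. In any other group, choose a uniform element of the group.

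The set $H$ is independent of $y$ and includes positions independently with a common probability. Hence $(y,T)$ has the same law under $\mathbb P_0$ and $\mathbb P_1$.

Given $(y,U)$, each group contributes either $1$ or $1+\rho^2(n_0/|H_i|-1)\le1+2\rho^2/p$ to the second moment of $d\mathbb P_1/d\mathbb P_0$. That second moment is thus at most $\zeta_0^{-1/2}$. By the Cauchy–Schwarz inequality, every event $E$ satisfies
$$\mathbb P_1(E)\le\zeta_0^{-1/4}\,\mathbb P_0(E)^{1/2}.\tag{10}$$

Next we estimate $a^\top x_T$ under $\mathbb P_1$. Given the marks, the entries chosen in unmarked groups are independent and have mean zero. Their sum has variance at most $rt^2$, so it is $o(\rho rt)$ in probability. The number of marked groups is $(1+o(1))\rho r$ in probability.

Since $U_\nu$ is independent of $\pi_\nu$, the expected number of exposed positions in $H_i$ is at most $pn_0\eta$. A marked group therefore yields a low entry with probability at most
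$$\mathbb P[|H_i|<pn_0/2]+2\eta=o(1).$$
Markov's inequality now gives $a^\top x_T\ge(1-\pi-o(1))\rho t>\beta$ with $\mathbb P_1$-probability $1-o(1)$.

Call $(y,T)$ *light* if $\mathbb P_0[a^\top x_T>\beta\mid y,T]<\zeta_0$. The event that $(y,T)$ is light and $a^\top x_T>\beta$ has $\mathbb P_0$-probability at most $\zeta_0$. By (10), its $\mathbb P_1$-probability is $o(1)$. So $(y,T)$ is light with probability $o(1)$ under $\mathbb P_1$, and hence also under $\mathbb P_0$. Every pair that is not light contributes $\mathbb P[y]$ to $\Pi$. This proves (9).

*Step 2: Hiding the set.* Suppose that the mechanism releases at most $n^C$ bits, where $C\ge1$. Set $\lambda=\lceil n^{(C+1)/c_0}\rceil$.

We use Naor's commitment [21]. By counting, some $\Delta\in\{0,1\}^{3\lambda}$ is not of the form $\mathsf G(\omega)\oplus\mathsf G(\omega')$. Fix such a $\Delta$. A commitment to $T$ is the list
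$$\mathsf c_j=\mathsf G(\omega_j)\oplus1[j\in T]\Delta,\qquad j\in[n],$$
with independent uniform seeds $\omega_j$.

Let $\psi_{\mathsf c}$ be the standard 3-CNF encoding of the circuit that takes $(z_1,\dots,z_n,\omega_1,\dots,\omega_n)$ and checks that $\mathsf c_j=\mathsf G(\omega_j)\oplus z_j\Delta$ for all $j$. It has size polynomial in $n$. By the choice of $\Delta$, it is admissible with set $T$. Write $\mathscr M_{\mathsf c}$ for the mechanism run on this formula.

Let $\mathsf c$ and $\mathsf c'$ be commitments to independent random transversals $T$ and $T'$. By (9),
$$\mathbb E\,\Pi(\mathscr M_{\mathsf c'},T)=1-o(1).$$

The pair $(a,y)$ takes at most $Q=2^{n+n^C+1}$ values. Its empirical law from $2^{4n}Q$ runs of the mechanism has expected $\ell_1$ error at most $2^{-2n}$. The quantity $\Pi$ is $(1/\zeta_0)$-Lipschitz in that law. Hence there is a randomized circuit of size $2^{O(n^C)}$ that, given a commitment and $T$, accepts with probability $\Pi\pm o(1)$. On other input strings, the circuit cuts the mechanism off at its time and length limits.

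This circuit is too small to distinguish $\mathsf c$ from $\mathsf c'$. Indeed, for fixed $T$ and $T'$, a hybrid argument over the $n$ seeds shows that it distinguishes either one from a uniform string with advantage at most $n2^{-\lambda^{c_0}}$. Therefore
$$\mathbb E\,\Pi(\mathscr M_{\mathsf c},T)=1-o(1).$$
Fix a set $T$ and a commitment $\mathsf c$ to it for which $\Pi:=\Pi(\mathscr M_{\mathsf c},T)=1-o(1)$.

*Step 3: Forcing a violation.* Let $z^*$ satisfy $\psi_{\mathsf c}$. Take $b=\beta$ and $g(z)=\sum_i(2z_i^*-1)z_i$, whose unique maximizer on $P_{\psi_{\mathsf c}}$ is $z^*$. At $z^*$, the left side of the constraint in (N) equals $a^\top x_T$.

Suppose that the margin is $\alpha\le(1-3\pi)\rho t$. Since $\rho^2r\to\infty$, Chebyshev's inequality gives $a^\top x_T\le\pi\rho t\le\beta-\alpha$ with probability $1-o(1)$. Let $f(y)$ be the probability that the solver returns $z^*$ on release $y$. Then $\sum_y\mathbb P[y]f(y)\ge1/2-o(1)$.

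Averaged over $a$, the probability of an infeasible output is at least
$$\sum_y\mathbb P[y,\ a^\top x_T>\beta]\,f(y)\ \ge\ \zeta_0\Big(\sum_y\mathbb P[y]f(y)-(1-\Pi)\Big)\ >\ \frac{\zeta_0}3.$$
This proves (8).

*Step 4: Choice of parameters.* For Part 1, take $\rho=1$ and $t=(1-\pi)\sigma\Lambda$. The margin exceeds $(1-3\pi)(1-\pi)\sigma\Lambda$ for large $n$, and $\pi$ can be arbitrarily small.

For Part 2, take $\pi=1/4$ and $u=\log(1/\zeta)/r$, so that $2/p=96e^{t/\sigma}$.

- If $u\ge20$, take $\rho=1$ and $t=\sigma\min\{\Lambda,u\}/8$. Then $\log(1/\zeta_0)\le2r(\log97+u/8)\le3ru/4$.
- If $u<20$, take $\rho=\sqrt u/40$ and $t=\sigma$. Then $\rho^2r\to\infty$ and $\log(1/\zeta_0)\le192e\rho^2r\le3ru/4$.

In both cases $\zeta_0\ge\zeta^{3/4}\ge3\zeta$ for large $n$. By (8), the margin exceeds $\rho t/4=\Omega(\sigma\Psi(u))$. ∎
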